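\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\TV}{d_{\mathsf{TV}}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}

\title{The Cost of a Reversal in\\ Inference-Time Reward Hacking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As a language model is pushed harder toward a proxy reward, its true reward can rise and then fall. Khalaf et al.\ (2025) stated that this curve turns at most once, for every bounded true reward and every totally positive (TP$_2$) family of policies. That statement is false. Later results bound the number of turns for Best-of-$n$ by a count of sign changes derived from the true reward, which is unknown and may be infinite. We determine what holds in the original generality. If the last policy is $K$ nats from the first, the total variation $V$ of the curve satisfies $2V-\log(1+2V)\le K$ for every reward in $[0,1]$. This holds under a condition weaker than TP$_2$, for which it is optimal at every $K$. Under TP$_2$, the largest possible number of turns of size $\delta$ is $K/\log\frac{1+\delta}{1-\delta}+O_\delta(1)$, and optimal KL-regularized policies attain it. For Best-of-$n$ and Best-of-Poisson with budget $N$, the largest number is asymptotically $\frac{2}{\pi^2}\log N\log\frac1\delta$. For Soft Best-of-$n$, the supremum of $V$ is exactly $\frac12\sum_{j=2}^n\frac1j$. Finally, we show that $\Theta(K/\varepsilon)$ evaluations are necessary and sufficient to tune a TP$_2$ family to within $\varepsilon$ of its global optimum when $K$ is large.
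\end{abstract}

\section{Introduction}\label{sec:intro}

Alignment methods such as Best-of-$n$ (BoN) \cite{stiennon}, Soft Best-of-$n$ (SBoN) \cite{verdun}, Best-of-Poisson (BoP) \cite{khalaf} and KL-regularized reinforcement learning each come with a parameter $\theta$ that sets how strongly the output favors a proxy reward. The quantity of interest is the expected \emph{true} reward $f(\theta)$. In experiments, $f$ often improves for a while and then deteriorates \cite{gao}, which is called \textbf{reward hacking}. How one should choose $\theta$ depends on which shapes $f$ can have.

The main theorem of Khalaf et al.\ \cite[Theorem~1]{khalaf} addresses this question without restricting the proxy's errors. It assumes that the policy densities are strictly totally positive of order two (TP$_2$), with a continuous and strictly increasing score function. It asserts that, for every bounded nonnegative true reward, $f$ is monotone or has a single interior extremum.

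\textbf{This conclusion does not hold.} Let a response at proxy quantile $u$ have true reward $r(u)=10u^6-15u^4+6u^2$. This lies in $[0,1]$, since $2r(u)-1$ is the third Legendre polynomial evaluated at $2u^2-1$. BoN satisfies the hypotheses, and it gives
\begin{equation}\label{eq:example}
f(n)=\int_0^1 r(u)\,nu^{n-1}\,du=\frac12+\frac{(n-2)(n-4)(n-6)}{2(n+2)(n+4)(n+6)},
\end{equation}
so $f(1)<f(3)>f(5)<f(7)$. The argument in \cite{khalaf} applies the variation-diminishing theorem \cite{karlin} to an integrand that itself depends on $\theta$, which that theorem does not allow.

Multiple turns are already known. Gui et al.\ \cite{gui} prove that the BoN curve has no more turning points than $r$. Misra, Ananthakrishnan and Jagadeesan \cite{misra} improve this bound to the number of sign changes of $u\mapsto\mathrm{Cov}(U,r(U)\mid U>u)$, where $U$ is uniform. They also construct curves with any number of turning points and observe two in experiments. These upper bounds concern BoN only, and they can be infinite for bounded $r$. They leave open the question behind the original theorem:
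\begin{center}
\textbf{If the true reward is only known to be bounded, how often can its curve reverse?}
\end{center}

\paragraph{Overview of main results.}
Every reversal uses up KL divergence, and we compute how much. Let $K$ be the divergence of the most aggressive policy from the reference. Let $V$ be the sum of all rises and falls of $f$, and let $T_\delta$ count its turning points of size at least $\delta$. For rewards in $[0,1]$, we obtain the following.
\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Policies & Bound for every reward & Optimality\\
\midrule
TP$_2$ tails & $2V-\log(1+2V)\le K$ & exact for every $K$\\
TP$_2$ densities & $V\le K/2+5/3$ & up to the additive constant\\
TP$_2$ densities & $T_\delta\le K/\log\frac{1+\delta}{1-\delta}+O_\delta(1)$ & up to $O_\delta(1)$, for every $\delta$\\
BoN, BoP, budget $N$ & $T_\delta\le(\frac{2}{\pi^2}+o(1))\log N\log\frac1\delta$ & as $N\to\infty$, then $\delta\to0$\\
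SBoN, all temperatures & $V\le\frac12\sum_{j=2}^n\frac1j$ & exact for every $n$\\
\bottomrule
\end{tabular}
\end{center}

In summary:
\begin{itemize}
\item We replace \cite[Theorem~1]{khalaf} by sharp shape theorems that hold under weaker hypotheses and for the same class of rewards (Theorems~\ref{thm:variation} and~\ref{thm:price}). They cover the optimal policies of KL-regularized reinforcement learning. Extending the analysis of turning points to RLHF is posed as a future direction in \cite{misra}.
\item We find the worst case for BoN and BoP (Theorem~\ref{thm:bon}), and for SBoN (Theorem~\ref{thm:sbon}), which the theorem of \cite{khalaf} did not include.
\item We give a tuning procedure with a global guarantee and an order-optimal number of evaluations (Corollary~\ref{cor:hedge}).
\end{itemize}

\section{Reversals in Inference-Time Reward Hacking}\label{sec:main}

This section sets up the problem and states the two general theorems. All proofs are in the appendices.

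\textbf{Notation and Technical Assumptions.} Logarithms are natural and $\TV$ is total variation distance. We represent a response by the quantile $u$ of its proxy score under the reference policy $\piref$, with ties broken at random. An alignment method is a family $\{\pi_\theta\}_{\theta\in\Theta}$ with $\Theta\subset\mathbb R$.

\begin{assumption}[Quantile Representation]\label{ass:quantile}
The reference $\piref$ is uniform on $(0,1)$, each $\pi_\theta$ has a density $p_\theta$, and the true reward is a measurable function $r:(0,1)\to[0,1]$.
\end{assumption}

If the true reward is not determined by $u$, then $r(u)$ is its conditional mean. We write $f(\theta)=\int_0^1 r\,p_\theta$. In this section $\Theta$ has a least element $\theta_{\min}$, with $\pi_{\theta_{\min}}=\piref$, and a greatest element $\theta_{\max}$. The \emph{KL budget} is
\[
K=\KL(\pi_{\theta_{\max}}\,\|\,\piref).
\]
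These conventions cover every compact parameter range of the families in \cite{khalaf}, whether discrete or continuous. Take the first member as the reference, and compose the reward and the likelihood ratios $d\pi_\theta/d\piref$ with its quantile function. This preserves $f$, $K$ and the TP$_2$ property. A bounded reward can then be rescaled to $[0,1]$.

\begin{defn}[Variation and Turning Points]
The \emph{variation} of $f$ is
\[
V=\sup\Big\{\sum_{i=1}^k|f(\theta_i)-f(\theta_{i-1})| \;:\; k\ge1,\ \theta_0<\dots<\theta_k\text{ in }\Theta\Big\}.
\]
Following \cite{misra}, the number $T_\delta$ of \emph{$\delta$-significant turning points} is the supremum of $k-1$ over sequences $\theta_0<\dots<\theta_k$ whose increments $f(\theta_i)-f(\theta_{i-1})$ alternate in sign and have magnitude at least $\delta$. It is $0$ if there is no such sequence.
\end{defn}

\begin{defn}[Ordered Families]
A family has \emph{TP$_2$ densities} if
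\[
p_\theta(u)\,p_{\theta'}(v)\ge p_\theta(v)\,p_{\theta'}(u)\qquad\text{whenever }\theta<\theta'\text{ and }u<v.
\]
It has \emph{TP$_2$ tails} if the same inequality holds for the functions $u\mapsto\int_u^1p_\theta$.
\end{defn}

These are the likelihood ratio order and the hazard rate order \cite{shaked}. The first implies the second: integrate the density inequality over $(u,v)\times(v,1)$. We need no strictness, no common support and no assumption on a score function.

\begin{thm}[Variation under a KL Budget]\label{thm:variation}
If the family has TP$_2$ tails and $K<\infty$, then for every true reward $V$ is finite and
\begin{equation}\label{eq:main}
2V-\log(1+2V)\le K.
\end{equation}
In particular, $V\le\sqrt{K/2}+K/2$. Conversely, for every $K>0$ there is a family with TP$_2$ tails and budget $K$ for which the supremum of $V$ over $\{0,1\}$-valued rewards satisfies \eqref{eq:main} with equality.
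\end{thm}

Pinsker's inequality bounds the net change $|f(\theta_{\max})-f(\theta_{\min})|$ by $\sqrt{K/2}$. Theorem~\ref{thm:variation} bounds the sum of all the rises and falls along the way, at an additional cost of $K/2$. Some ordering is necessary, since a family that alternates between two fixed policies can have arbitrarily large $V$.

For large $K$, equality in \eqref{eq:main} means $V=\frac12K+\frac12\log K+o(1)$. TP$_2$ densities remove the logarithmic term and fix the cost of a turning point of each size.

\begin{thm}[Cost of a Turning Point]\label{thm:price}
For $\delta\in(0,1)$ let $c(\delta)=\log\frac{1+\delta}{1-\delta}$.
\begin{enumerate}
\item[(i)] If the family has TP$_2$ densities, then for every true reward and every $\delta\in(0,1)$,
\[
T_\delta\le\frac{1}{c(\delta)}\Big(K+\frac{5}{1-\delta^2}\Big)
\qquad\text{and}\qquad
V\le\frac K2+\frac53 .
\]
Moreover, $\sum_{i=1}^k\TV(\pi_{\theta_{i-1}},\pi_{\theta_i})\le K+1$ for all $\theta_0<\dots<\theta_k$.
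\item[(ii)] For every $K>0$ and $\delta\in(0,1)$, there are a continuous, strictly increasing proxy score $s:[0,1]\to[0,1]$, a $\{0,1\}$-valued reward and a number $\Lambda$ such that the family $p_\lambda\propto e^{\lambda s}$, $0\le\lambda\le\Lambda$, has budget at most $K$ and
\[
T_\delta\ge\frac{K}{c(\delta)}-2 .
\]
The supremum of $V$ over families and rewards of this form is at least $K/2$.
\end{enumerate}
\end{thm}

The families in (ii) satisfy all the hypotheses of \cite[Theorem~1]{khalaf}. Under those hypotheses, the largest number of $\delta$-significant turning points is therefore $K/c(\delta)+O_\delta(1)$. These families are also the maximizers of $\E_\pi[s]-\lambda^{-1}\KL(\pi\|\piref)$, so the worst case occurs for the exact solution of the usual alignment objective.

Both proofs compare the movement of $f$ with the divergence spent at each proxy level. For Theorem~\ref{thm:variation}, we write $f$ as an integral against weights that increase with $\theta$, which reduces the whole path to its last policy. For Theorem~\ref{thm:price}, we split the path into elementary moves that transfer mass across one threshold. Each move is paid for by a decrease in the divergence from the last policy, or by an increase in a bounded potential.

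\section{Sampling Methods: Finding the Worst Case}\label{sec:sampling}

We now turn to the three samplers studied in \cite{khalaf}. BoN returns the best of $n$ independent draws from $\piref$. BoP does the same with $1+\mathrm{Poisson}(\mu)$ draws. In terms of the expected number of draws $z$, their densities are
\begin{equation}\label{eq:densities}
p_z(u)=zu^{z-1}\quad\text{(BoN)},\qquad
p_z(u)=(1-u+zu)\,e^{(z-1)(u-1)}\quad\text{(BoP)}.
\end{equation}
Both families are TP$_2$, and the range $1\le z\le N$ has budget $K=\log N+O(1)$ \cite{beirami,khalaf}. Theorem~\ref{thm:price} allows about $\frac1{2\delta}\log N$ turning points. For these samplers the dependence on $1/\delta$ is only logarithmic.

\begin{thm}[Turning Points of BoN and BoP]\label{thm:bon}
Consider BoN or BoP with $z$ ranging over $[1,N]$ or over $\{1,\dots,N\}$. There is an absolute constant $C$ such that, for every true reward, every $N\ge1$ and every $\delta\in(0,1)$,
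\[
T_\delta\le(\log N+8)\Big[\frac{2}{\pi^2}\log\frac1\delta+C\log\Big(2+\log\frac1\delta\Big)\Big].
\]
Conversely, for every $\delta\in(0,1)$ there is one true reward for which both samplers satisfy
\[
\liminf_{N\to\infty}\frac{T_\delta}{\log N}\ge\frac{2}{\pi^2}\log\frac1\delta .
\]
\end{thm}

Thus, for small $\delta$, each further turning point requires the sampling budget to grow by a factor of $\exp\big((1+o(1))\frac{\pi^2}{2\log(1/\delta)}\big)$ on average, and this factor suffices. For the reward in the converse, the upper bounds of \cite{gui,misra} are infinite.

SBoN draws $n$ candidates $U_1,\dots,U_n$ and returns $U_i$ with probability proportional to $e^{\lambda s(U_i)}$. Here $s$ is the proxy score as a nondecreasing function of the quantile. We fix $n$ and let $\lambda$ range over $[0,\infty)$. No ordering of the resulting densities is assumed.

\begin{thm}[Variation of SBoN]\label{thm:sbon}
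For every $n\ge2$, every proxy score and every true reward,
\[
V\le\frac12\sum_{j=2}^n\frac1j,\qquad\text{and hence}\qquad T_\delta\le\frac{\log n}{2\delta}.
\]
For every $n\ge2$, the supremum of $V$ over proxy scores and rewards equals $\frac12\sum_{j=2}^n\frac1j$.
\end{thm}

\section{Hedging without Unimodality}\label{sec:hedging}

\texttt{HedgeTune} \cite{khalaf} selects $\theta$ by finding a root of $f'$. When $f$ turns several times, this can fail badly. In \eqref{eq:example}, every stationary point with $n\ge1$ lies in $(2,6)$, where $f<0.51$, while $f(n)\to1$ as $n\to\infty$. The bound on path length in Theorem~\ref{thm:price}(i) makes a global search affordable, on a grid chosen before any true reward is observed.

\begin{algorithm}[h]
\caption{Hedging on a Total Variation Grid}\label{alg:grid}
\begin{algorithmic}[1]
\State \textbf{Input:} family $\{\pi_\theta\}$ on $[\theta_{\min},\theta_{\max}]$, accuracy $\varepsilon>0$
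\State Set $\theta_0=\theta_{\min}$.
\State While it exists, let $\theta_{j+1}$ be the least $\theta>\theta_j$ with $\TV(\pi_\theta,\pi_{\theta_j})=\varepsilon$.
\State \textbf{Return:} a grid point $\theta_j$ with the largest $f(\theta_j)$
\end{algorithmic}
\end{algorithm}

\begin{cor}[Cost of Global Hedging]\label{cor:hedge}
Suppose the family has TP$_2$ densities and is continuous in $\TV$ on $[\theta_{\min},\theta_{\max}]$. Algorithm~\ref{alg:grid} evaluates $f$ at most $1+(K+1)/\varepsilon$ times and, for every true reward, returns $\hat\theta$ with $f(\hat\theta)\ge\max f-\varepsilon$. For every $K>0$ and $\varepsilon<1/4$, there is such a family on which any deterministic adaptive procedure with this accuracy needs at least $K/(8\varepsilon)-2$ evaluations of $f$ in the worst case.
\end{cor}

\section{Related Work}\label{sec:related}

\textbf{Reward Hacking.} Overoptimization curves were measured in \cite{gao}, and \cite{huang} analyzes the failure of BoN at large $n$. Yano et al.\ \cite{yano} explain BoN scaling on verifiable problems through the score tails of correct and incorrect responses. The work closest to ours is \cite{khalaf,gui,misra}. The upper bounds of \cite{gui,misra} use the structure of a given reward, and they are smaller than ours when that structure is simple. They do not depend on the budget or on $\delta$. Misra et al.\ also bound $T_\delta$ from below by a count of sustained sign changes, and they remove all turns by pooling proxy scores in a way that depends on the true reward. We are not aware of earlier sharp bounds on $V$ or $T_\delta$ that hold uniformly over bounded rewards.

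\textbf{Divergence Bounds and Hazard Rates.} The KL cost of BoN, and the reward attainable at a given divergence, are studied in \cite{beirami,mroueh}. Those results compare one policy with the reference. Several of our tools are classical. The map from a function to its deviation from its tail mean underlies the hazard-rate isometry of Ritov and Wellner \cite{ritov} and Efron and Johnstone \cite{efron}, and inequality \eqref{eq:energy} is a weighted version of their identity. The function $v-\log(1+v)$ is familiar from transport inequalities for the exponential law \cite{talagrand}. Policies that condition on an upper quantile are Taylor's quantilizers \cite{taylor}, and tail averages of the reward also appear in \cite{gui,misra}. Writing a monotone selection rule as a mixture of top-$j$ rules is a standard device in auction theory.

\section{Conclusion}\label{sec:conclusion}

Total positivity does not force a single hacking threshold, but it makes each reversal cost a definite amount of divergence. We have determined that cost for general ordered families and have found the worst case for the three standard samplers. We have not determined the best additive constants in Theorem~\ref{thm:price}, or the exact rate in Theorem~\ref{thm:bon} at a fixed $\delta$. Our results describe the worst case and do not predict how many reversals a trained reward model will show.

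\appendix
\bigskip
\begin{center}\textbf{\large Supplementary material}\end{center}

\section{Overview}

\begin{itemize}
\item Appendix~\ref{app:general} proves Theorems~\ref{thm:variation} and~\ref{thm:price}.
\item Appendix~\ref{app:sampling} proves Theorems~\ref{thm:bon} and~\ref{thm:sbon}.
\item Appendix~\ref{app:hedge} proves Corollary~\ref{cor:hedge}.
\end{itemize}
Throughout, $\rho=2r-1\in[-1,1]$, so that $\E_{\pi_\theta}[\rho]=2f(\theta)-1$ has variation $2V$.

\section{Reversals in Inference-Time Reward Hacking}\label{app:general}

\subsection{Tail Means}\label{app:tail}

In the coordinate $x=-\log(1-u)$, the reference is the standard exponential law. Regard $\rho$ as a function of $x$, and define
\[
m(x)=e^x\int_x^\infty\rho(y)e^{-y}\,dy,\qquad a(x)=m(x)-\rho(x).
\]
The tail mean $m$ is Lipschitz, $|m|\le1$, and $m'=a$ almost everywhere. The \emph{quantilizer} at level $t\ge0$ is the reference conditioned on $x>t$. It gives $\rho$ the mean $m(t)$, and its divergence from the reference is $t$. Integrals in $x$ without limits are over $(0,\infty)$.

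\begin{lem}\label{lem:tail}
Let $\pi$ have density $q$ and survival function $S$ in the coordinate $x$, with $\int S<\infty$. Then
\begin{equation}\label{eq:rep}
\E_\pi[\rho]-m(0)=\int(S-q)\,a .
\end{equation}
If also $q\le S$ almost everywhere, then
\begin{equation}\label{eq:energy}
\int Sa^2\le\int S .
\end{equation}
\end{lem}

\begin{proof}
Integration by parts gives $\int Sa=-m(0)+\int qm$. Subtracting $\int qa=\int qm-\int q\rho$ gives \eqref{eq:rep}. Next, $a^2=\rho^2-m^2+(m^2)'$ almost everywhere. Integrating by parts again,
\[
\int Sa^2=\int S\rho^2-\int(S-q)m^2-m(0)^2\le\int S.\qedhere
\]
\end{proof}

Several of our lower bounds use the square wave $\rho_h(x)=(-1)^{\lfloor x/h\rfloor}$, $h>0$, which corresponds to a $\{0,1\}$-valued reward. Its tail mean satisfies $m(x+h)=-m(x)$ and $m(0)=1-e^{-h}+e^{-h}m(h)$. It is monotone between consecutive multiples of $h$, because $m-\rho_h$ has a fixed sign there. Hence
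\begin{equation}\label{eq:wave}
m(jh)=(-1)^j\tanh\tfrac h2,\qquad |m|\le\tanh\tfrac h2,\qquad |a|\ge1-\tanh\tfrac h2 .
\end{equation}

\subsection{Ordered Tails}

\begin{proof}[Proof of Theorem~\ref{thm:variation}]
Let $q_\theta$ and $S_\theta$ be the density and survival function of $\pi_\theta$ in the coordinate $x$. We omit the subscript when $\theta=\theta_{\max}$.

\textbf{Reduction to the last policy.} Comparing with the reference at the points $0$ and $x$ gives $S_\theta(x)\ge e^{-x}>0$. For $\theta<\theta'$, the ratio $S_{\theta'}/S_\theta$ starts at $1$ and is nondecreasing. Therefore $S_\theta\le S_{\theta'}$, and the hazard rates $\eta_\theta=q_\theta/S_\theta$ satisfy $0\le\eta_{\theta'}\le\eta_\theta\le1$ almost everywhere. It follows that the functions
\[
W_\theta=S_\theta-q_\theta=S_\theta(1-\eta_\theta)
\]
satisfy $0\le W_\theta\le W_{\theta'}$ almost everywhere.

Put $M=\int S=\int xq(x)\,dx$. The entropy inequality $\E_q[\varphi]\le K+\log\E_{\piref}[e^\varphi]$, with $\varphi(x)=x/2$, gives $M\le2K+2\log2$. So Lemma~\ref{lem:tail} applies to every $\pi_\theta$. Write $\zeta=1-\eta\in[0,1]$. For any $\theta_0<\dots<\theta_k$, identity \eqref{eq:rep} gives
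\[
2\sum_{i=1}^k|f(\theta_i)-f(\theta_{i-1})|\le\sum_{i=1}^k\int(W_{\theta_i}-W_{\theta_{i-1}})|a|\le\int S\zeta|a| .
\]
By Cauchy--Schwarz and \eqref{eq:energy},
\begin{equation}\label{eq:B}
2V\le B:=\Big(M\int S\zeta^2\Big)^{1/2}<\infty .
\end{equation}
Since $\int S\zeta=\int(S-q)=M-1$, Cauchy--Schwarz also gives $M\le1+B$.

\textbf{Comparison with the divergence.} We have $q(x)e^x=\eta(x)\exp\int_0^x\zeta$. Also $|q\log\eta|=S|\eta\log\eta|\le S$ is integrable. By Tonelli's theorem,
\[
K=\int q\log\eta+\int S\zeta=\int S\,\phi(\zeta),\qquad
\phi(\zeta)=(1-\zeta)\log(1-\zeta)+\zeta=\sum_{j\ge2}\frac{\zeta^j}{j(j-1)} .
\]
For $j\ge2$, Jensen's inequality under the probability measure $S\,dx/M$ gives
\[
\int S\zeta^j\ge M\Big(\frac BM\Big)^j\ge\frac{B^j}{(1+B)^{j-1}} .
\]
Summing the series,
\[
K\ge(1+B)\,\phi\Big(\frac{B}{1+B}\Big)=B-\log(1+B).
\]
The function $v-\log(1+v)$ is strictly increasing for $v\ge0$, so \eqref{eq:B} implies \eqref{eq:main}. For the explicit bound, put $\tau=\sqrt{2K}$ and $v=\tau+\tau^2/2$. Then $\log(1+v)\le\tau$, so $v-\log(1+v)\ge K$, and therefore $2V\le v=\sqrt{2K}+K$.

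\textbf{Sharpness.} Let $v>0$ solve $v-\log(1+v)=K$, and put $\beta=1/(1+v)$. For $t\in[0,\infty]$, let $\pi_t$ have hazard rate $\beta$ on $(0,t)$ and $1$ on $(t,\infty)$. After an increasing reparametrization of $[0,\infty]$ by $[0,1]$, this is a family starting at $\piref$. It has TP$_2$ tails, because its hazard rates decrease with $t$. Its last member is exponential with rate $\beta$, so its budget is $\log\beta+1/\beta-1=K$.

Here $W_t(x)=(1-\beta)e^{-\beta x}\mathbf 1\{x<t\}$. For the reward $\rho_h$, equations \eqref{eq:rep} and \eqref{eq:wave} give
\[
2V=\int(1-\beta)e^{-\beta x}|a(x)|\,dx\ge v\big(1-\tanh\tfrac h2\big).
\]
Letting $h\to0$ completes the proof.
\end{proof}

\subsection{Ordered Densities}

For $\delta\in[0,1)$, define
\[
\kappa=\frac1{1-\delta^2},\qquad
w(y)=\frac{1}{1-\min\{y^2,\delta^2\}},\qquad
\Phi_\delta(t)=\int_{-t}^tw(y)\,dy\quad(0\le t\le1).
\]
The function $\Phi_\delta$ is continuous and increasing, with $\Phi_0(t)=2t$ and $\Phi_\delta(\delta)=c(\delta)$.

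\begin{lem}\label{lem:chain}
Let $P_0,\dots,P_k$ be strictly positive probability vectors on $\{1,\dots,d\}$ such that each ratio $P_i/P_{i-1}$ is nondecreasing. Let $D=\KL(P_k\|P_0)$, $\rho\in[-1,1]^d$ and $y_i=\E_{P_i}[\rho]$. Then
\begin{equation}\label{eq:chain}
\sum_{i=1}^k\TV(P_{i-1},P_i)\le D+1,\qquad
\sum_{i=1}^k\Phi_\delta\Big(\frac{|y_i-y_{i-1}|}{2}\Big)\le D+5\kappa-1-\log2 .
\end{equation}
\end{lem}

\begin{proof}
\textbf{Elementary moves.} Write $Q=P_k$. For $t\in[i-1,i]$, let $p=p_t$ be the probability vector proportional to $P_{i-1}^{\,i-t}P_i^{\,t-i+1}$. Then $Q/p$ is nondecreasing. Put $F_l=\sum_{j\le l}p(j)$ and $H_l=\sum_{j\le l}Q(j)$. On this segment, let $\alpha_l\ge0$ be the increment of $\log(P_i/P_{i-1})$ from $l$ to $l+1$. Differentiating in $t$,
\[
\dot p=\sum_{l=1}^{d-1}\alpha_lv_l,\qquad
v_l(j)=p(j)\big(F_l-\mathbf 1\{j\le l\}\big),\qquad
\|v_l\|_1=2F_l(1-F_l).
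\]

\textbf{A potential.} Let $\gamma$ be the piecewise linear function through the points $(F_l,H_l)$, $0\le l\le d$. Its slopes are $Q(l)/p(l)$, so it is convex, with $\gamma(0)=0$ and $\gamma(1)=1$. In particular $0\le H_l\le F_l$. Define the linear functional
\[
A(p)=\sum_jp(j)(H_{j-1}+H_j).
\]
Along the path, $A(p)=2\int_0^1\gamma\in[0,1]$.

Fix $l$ and abbreviate $F=F_l$, $H=H_l$. The derivative of $-\KL(Q\|p)$ in the direction $v_l$ is $\sum_jQ(j)v_l(j)/p(j)=F-H$. By convexity, $\gamma(\tau)\le H\tau/F$ for $\tau\le F$, and the reverse inequality holds for $\tau\ge F$. Thus
\[
A(v_l)=2F\int_F^1\gamma-2(1-F)\int_0^F\gamma\ \ge\ H(1-F^2)-HF(1-F)=H(1-F).
\]
For any $R\ge0$, splitting $F=(F-H)+H$ gives
\[
F\min\{1,R(1-F)\}\le(F-H)+RH(1-F)\le(F-H)+R\,A(v_l).
\]
The right side is the derivative of $R\,A(p)-\KL(Q\|p)$ in the direction $v_l$. Multiply by $\alpha_l$, sum over $l$, and integrate along the path to obtain
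\begin{equation}\label{eq:potential}
\int_0^k\sum_l\alpha_l\,F_l\min\{1,R(1-F_l)\}\,dt\le D+R .
\end{equation}
Since $\frac12\|\dot p\|_1\le\sum_l\alpha_lF_l(1-F_l)$, the case $R=1$ proves the first inequality in \eqref{eq:chain}.

\textbf{Movement of the reward.} Let $y=\E_p[\rho]$. Then $\dot y=\sum_l\alpha_lg_l$, where $g_l=F_ly-\sum_{j\le l}p(j)\rho(j)$. Dropping the index $l$, we have
\begin{equation}\label{eq:g}
-(1-y)F\le g\le(1+y)F,\qquad |g|\le2F(1-F).
\end{equation}
Define the continuous odd function $b(y)=\operatorname{sgn}(y)\big(w(y)-\frac1{1+|y|}\big)$. We claim that
\begin{equation}\label{eq:local}
w(y)|g|-b(y)g\le F\min\{1,(4\kappa-1)(1-F)\}.
\end{equation}
If $yg\ge0$, the left side equals $|g|/(1+|y|)$. By \eqref{eq:g}, this is at most $F$ and at most $2F(1-F)$. If $yg<0$, then $|g|\le(1-|y|)F$, so $|y|<1$, and the left side equals
\[
|g|\Big(2w(y)-\frac1{1+|y|}\Big).
\]
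The factor in parentheses is at most $1/(1-|y|)$, because $w(y)\le1/(1-y^2)$. It is also at most $2\kappa-\frac12$. Together with \eqref{eq:g}, these two bounds prove \eqref{eq:local}.

Combining \eqref{eq:local} with \eqref{eq:potential} for $R=4\kappa-1$,
\[
\int_0^kw(y)|\dot y|\,dt\le D+4\kappa-1+\int_{y_0}^{y_k}b(y)\,dy .
\]
As $b$ is odd and nonnegative on $[0,1]$, the last integral is at most $\int_0^1b\le\kappa-\log2$. On the $i$th segment, $y$ crosses an interval of length $|y_i-y_{i-1}|$. Since $w$ is even and nondecreasing in $|y|$, its integral over an interval of given length is smallest when the interval is centered at $0$. So that segment contributes at least $\Phi_\delta(|y_i-y_{i-1}|/2)$ to the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\textbf{Part (i).} Assume $K<\infty$, and fix $\theta_{\min}=\theta_0<\dots<\theta_k=\theta_{\max}$. Any finite sequence can be extended to this form. We first show that \eqref{eq:chain} holds for $P_i=\pi_{\theta_i}$, with $D=K$.

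Partition $(0,1)$ into $d=2^J$ equal intervals. Replace each policy by its vector of cell masses, and $\rho$ by its vector of cell averages. Integrating the TP$_2$ inequality over pairs of cells shows that the mass vectors are TP$_2$. Next, multiply them by the stochastic matrix whose $j$th row is proportional to $(\sigma^{(j-l)^2})_l$, where $0<\sigma<1$. This matrix is positive and has nonnegative $2\times2$ minors. By the Cauchy--Binet formula, the resulting vectors satisfy the hypotheses of Lemma~\ref{lem:chain}. By data processing, their divergence $D$ is at most $K$.

Let $\sigma\to0$, so that the matrix tends to the identity, and then let $J\to\infty$. Dyadic averages of an integrable function converge to it almost everywhere and in $L^1$. The expectations of $\rho$ and the distances $\TV$ therefore converge to their original values. We obtain the stated bound on $\sum_i\TV$, and also
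\[
\sum_{i=1}^k\Phi_\delta\big(|f(\theta_i)-f(\theta_{i-1})|\big)\le K+5\kappa-1-\log2 .
\]
For $\delta=0$, this gives $2V\le K+4-\log2<K+10/3$. For $\delta>0$, each increment of magnitude at least $\delta$ contributes at least $c(\delta)$, which gives the bound on $T_\delta$.

\textbf{Part (ii).} Fix $h>0$ and an integer $k\ge1$ with $kh<K$. Use the reward $\rho_h$ and the proxy score
\begin{equation}\label{eq:score}
s_b(u)=1-(1-u)^b,\qquad b\ge1 .
\end{equation}
Set $\lambda_0=0$ and $\lambda_j=e^{bjh}$ for $1\le j\le k$, and let $\Lambda=\lambda_k$. For $j\ge1$, the density of $\pi_{\lambda_j}$ relative to $\piref$ is proportional to $\exp(-e^{b(jh-x)})$. As $b\to\infty$, this converges boundedly and almost everywhere to $\mathbf 1\{x>jh\}$. By dominated convergence, the budget tends to $kh<K$, and $2f(\lambda_j)-1\to m(jh)$ for $0\le j\le k$. By \eqref{eq:wave}, for large $b$ the $k$ increments of $f$ alternate in sign, and their magnitudes tend to $\tanh(h/2)$.

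For the claim on $T_\delta$, we may assume $K>c(\delta)$. Let $k$ be the largest integer with $kc(\delta)<K$, and choose $h\in(c(\delta),K/k)$. Then $\tanh(h/2)>\delta$, so $T_\delta\ge k-1\ge K/c(\delta)-2$ for large $b$. For the claim on $V$, take $h=K/(k+1)$ and note that $k\tanh(h/2)\to K/2$ as $k\to\infty$.
\end{proof}

\section{Sampling Methods}\label{app:sampling}

\subsection{Best-of-$n$ and Best-of-Poisson}

For the upper bound, we extend the curve analytically in $\log z$ and show that many zeros of its derivative force the increments to be small.

\begin{proof}[Proof of Theorem~\ref{thm:bon}]
It suffices to prove the upper bound for real $z$ and the lower bound for integer $z$. Write $\ell=\log(1/\delta)$ and $L=1+\log N$.

\textbf{Analytic extension.} Both expressions in \eqref{eq:densities} are probability densities for every real $z>0$, with distribution functions $u^z$ and $ue^{(z-1)(u-1)}$. For complex $z$ with $\operatorname{Re}z>0$, both satisfy
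\[
|p_z(u)|\le\frac{|z|}{\operatorname{Re}z}\,p_{\operatorname{Re}z}(u).
\]
Hence $g(t)=\int_0^1\rho(u)\,p_{e^t}(u)\,du$ is analytic for $|\operatorname{Im}t|<\pi/2$, with $|g(t)|\le1/\cos(\operatorname{Im}t)$. Fix $\xi\in(0,\frac12]$. Cauchy's estimate on discs of radius $\pi\xi/4$, with $\sin(\pi\xi/4)\ge\xi/2$, gives
\[
|g'(t)|\le4/\xi^2\qquad\text{on the strip }|\operatorname{Im}t|<(1-\xi)\pi/2 .
\]

\textbf{Zeros of the derivative.} Suppose $0\le t_0<\dots<t_k\le\log N$, with $k\ge2$, and the increments of $f$ at the points $e^{t_i}$ alternate and have magnitude at least $\delta$. By the mean value theorem, there are $\sigma_i\in(t_{i-1},t_i)$ with $|g'(\sigma_i)|\ge2\delta/(t_i-t_{i-1})$ and with alternating signs of $g'(\sigma_i)$. So $g'$ has zeros $\tau_j\in(\sigma_j,\sigma_{j+1})$ for $1\le j\le k-1$.

The function $t\mapsto\tanh\frac{t-\tau_j}{2(1-\xi)}$ maps the strip conformally onto the unit disc and vanishes at $\tau_j$. Dividing out these factors one at a time, Schwarz's lemma gives, for real $t$,
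\[
|g'(t)|\le\frac4{\xi^2}\exp\Big(-\sum_{j=1}^{k-1}G(|t-\tau_j|)\Big),\qquad
G(y)=\log\coth\frac{y}{2(1-\xi)}=2\sum_{\substack{l\ge1\\ l\text{ odd}}}\frac{e^{-ly/(1-\xi)}}{l}.
\]
Put $\nu=k/L$. Evaluate at $t=\sigma_i$, take logarithms and average over $i$. By concavity of the logarithm,
\begin{equation}\label{eq:upperE}
\mathcal E:=\frac1k\sum_{i=1}^k\sum_{j=1}^{k-1}G(|\sigma_i-\tau_j|)\le\ell+\log\frac{2}{\nu\xi^2}.
\end{equation}

\textbf{A lower bound on $\mathcal E$.} The function $G$ is positive, decreasing and convex. For $1\le d\le k-1$ and $1\le i\le k-d$, consider the pairs $(\sigma_i,\tau_{i+d-1})$ and $(\sigma_{i+d},\tau_i)$. These list every pair in $\mathcal E$ exactly once. Both pairs have distance at most $\sigma_{i+d}-\sigma_i$, and $\sum_{i=1}^{k-d}(\sigma_{i+d}-\sigma_i)\le dL$. Jensen's inequality, followed by comparison of a decreasing sum with an integral, gives
\begin{align*}
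\mathcal E&\ge2\sum_{d=1}^{k-1}\Big(1-\frac dk\Big)G\Big(\frac{dL}{k-d}\Big)
\ge2k\int_{1/k}^1(1-v)\,G\Big(\frac{Lv}{1-v}\Big)dv\\
&=2k\int_{L/(k-1)}^\infty\frac{L^2}{(L+y)^3}\,G(y)\,dy .
\end{align*}
The series for $G$ shows that $\int_0^\infty G=(1-\xi)\pi^2/4$ and $\int_0^\infty yG(y)\,dy\le\int_0^\infty G$. By Jensen's inequality for the probability density proportional to $G$, and since $L\ge1$,
\[
2k\int_0^\infty\frac{L^2G(y)}{(L+y)^3}\,dy\ge\frac{(1-\xi)\pi^2}{2}\cdot\frac{kL^2}{(L+1)^3}\ge\frac{(1-\xi)\pi^2}{2}\cdot\frac{k}{L+7}.
\]
For the omitted part of the integral, use $L/(k-1)\le2/\nu$ and $G(y)\le\log\coth(y/2)\le\log(1+2/y)$:
\[
2k\int_0^{L/(k-1)}\frac{L^2G(y)}{(L+y)^3}\,dy\le2\nu\int_0^{2/\nu}\log\Big(1+\frac2y\Big)dy\le4+4\log(1+\nu).
\]

\textbf{Conclusion of the upper bound.} If $\nu\le1$, then $k\le L$, and the claim holds for any $C\ge1/\log2$. If $\nu>1$, the last three displays and \eqref{eq:upperE} give
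\begin{equation}\label{eq:count}
\frac{(1-\xi)\pi^2}{2}\cdot\frac{k}{L+7}\le\ell+5+2\log\frac1\xi+4\log(1+\nu)\qquad\text{for all }\xi\in(0,\tfrac12].
\end{equation}
Taking $\xi=\frac12$ and using $L+7\le8L$ gives $\pi^2\nu/32\le\ell+7+4\log(1+\nu)$. Hence $\nu\le C_1(1+\ell)$ for an absolute constant $C_1$. Now take $\xi=1/(2+\ell)$ in \eqref{eq:count}. Since $\ell/(1-\xi)\le\ell+1$ and $1/(1-\xi)\le2$, we obtain
\[
\frac{k}{L+7}\le\frac{2\ell}{\pi^2}+C\log(2+\ell)
\]
for an absolute constant $C$, as claimed.

\textbf{Lower bound.} Let $\omega=2\ell/\pi$ and $\rho(u)=\cos\big(\omega\log\log\frac1u\big)$. For $U\sim p_z$, put $Y_z=-z\log U$. Under BoN, $Y_z$ is standard exponential. Under BoP,
\[
\Pr(Y_z>y)=e^{-y/z}\exp\big((z-1)(e^{-y/z}-1)\big)\longrightarrow e^{-y}\qquad(z\to\infty).
\]
The function $y^{i\omega}$ is bounded and continuous on $(0,\infty)$, so in both cases $\E[Y_z^{i\omega}]\to\Gamma(1+i\omega)$. Therefore
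\[
f(z)=\tfrac12+\tfrac12\operatorname{Re}\big(\Gamma(1+i\omega)\,z^{-i\omega}\big)+o(1).
\]
The main term is a sinusoid in $\log z$, with consecutive extrema $\pi/\omega$ apart. Its height from trough to peak is
\[
|\Gamma(1+i\omega)|=\Big(\frac{\pi\omega}{\sinh\pi\omega}\Big)^{1/2}>e^{-\pi\omega/2}=\delta,
\]
where we used $\sinh t<te^t$ for $t>0$. Rounding the location of an extremum to an integer changes $\log z$ by $o(1)$. So, from some point on, the increments of $f$ between the rounded extrema alternate and exceed $\delta$ in magnitude. This gives $T_\delta\ge\frac\omega\pi\log N-O_\delta(1)$, and $\omega/\pi=2\ell/\pi^2$.
\end{proof}

\subsection{Soft Best-of-$n$}

\begin{proof}[Proof of Theorem~\ref{thm:sbon}]
We use the notation of Appendix~\ref{app:tail}. Let $X_1>\dots>X_n$ be the sorted candidates, and let $J_x\sim\mathrm{Binomial}(n,e^{-x})$ be the number that exceed $x$. The density of $X_j$ at $x$ is $j\Pr(J_x=j)$. Thus $\Omega(x)=\Pr(J_x\ge2)=\Pr(X_2>x)$ satisfies
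\begin{equation}\label{eq:Omega}
\Omega(0)=1,\qquad \Omega'(x)=-2\Pr(J_x=2),\qquad\int\Omega=\sum_{j=2}^n\frac1j .
\end{equation}

\textbf{A fixed pool.} Condition on the candidates. Let $s_1\ge\dots\ge s_n$ be their scores and $w_1,\dots,w_n$ their softmax weights. Put $\rho_j=\rho(X_j)$ and $A_j=\frac1j\sum_{i\le j}\rho_i$. Summation by parts gives
\[
\sum_{i=1}^nw_i\rho_i=A_n+\sum_{j=1}^{n-1}W_j\,(A_j-A_{j+1}),
\]
where
\[
W_j=\sum_{i\le j}w_i-jw_{j+1}
=\Bigg(1+\frac{\sum_{i>j}e^{\lambda(s_i-s_j)}}{\sum_{i\le j}e^{\lambda(s_i-s_j)}}\Bigg)^{-1}
\Bigg(1-\frac{j}{\sum_{i\le j}e^{\lambda(s_i-s_{j+1})}}\Bigg).
\]
For $\lambda\ge0$, both factors lie in $[0,1]$ and are nondecreasing in $\lambda$. So the variation in $\lambda$ of $\sum_iw_i\rho_i$ is at most $\sum_{j=2}^n|A_{j-1}-A_j|$. Now $A_{j-1}-A_j=(A_{j-1}-\rho_j)/j$, and $|y-y'|\le1-yy'$ for $y,y'\in[-1,1]$. Averaging over the pool,
\begin{equation}\label{eq:pool}
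2V\le\sum_{j=2}^n\frac1j-\sum_{j=2}^n\frac1j\,\E[\rho_jA_{j-1}].
\end{equation}

\textbf{The subtracted sum is nonnegative.} Given $X_j=x$, the $j-1$ higher candidates form an independent sample from the reference conditioned to exceed $x$. Hence $\E[A_{j-1}\mid X_j=x]=m(x)$. Using $\rho m=m^2-\frac12(m^2)'$ and \eqref{eq:Omega},
\[
\sum_{j=2}^n\frac1j\,\E[\rho_jA_{j-1}]=\int\Omega\rho m
=\frac{m(0)^2}{2}+\int\Big(\Omega+\frac{\Omega'}2\Big)m^2\ge0,
\]
because $\Omega+\Omega'/2=\Pr(J_x\ge3)$. With \eqref{eq:pool}, this proves the bound on $V$. The bound on $T_\delta$ follows from $\delta T_\delta\le V$ and $\sum_{j=2}^n1/j\le\log n$.

\textbf{Sharpness.} Use the reward $\rho_h$ and the score $s_b$ from \eqref{eq:score}, and set $\lambda=e^{bt}$ for $t\ge0$. The weights are proportional to $\exp(-e^{b(t-X_i)})$. For fixed $t$, as $b\to\infty$, they converge almost surely to the following rule: choose uniformly among the candidates above $t$, and choose the best candidate if there are none. With $\Pi(t)=(1-e^{-t})^n$, the mean of $\rho_h$ under this rule is
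\[
g(t)=(1-\Pi(t))\,m(t)+\int_0^t\rho_h(x)\,\Pi'(x)\,dx .
\]
Since $\Pi(t)=\Pr(J_t=0)$ and $\Pi'(t)=\Pr(J_t=1)$, we have $g'=(1-\Pi-\Pi')a=\Omega a$ almost everywhere. By \eqref{eq:wave} and \eqref{eq:Omega}, the variation of $g$ is at least $(1-\tanh\frac h2)\sum_{j=2}^n\frac1j$.

By dominated convergence, $2f(e^{bt})-1\to g(t)$ for each $t$. Variation is lower semicontinuous under pointwise convergence, so
\[
\liminf_{b\to\infty}2V\ge\big(1-\tanh\tfrac h2\big)\sum_{j=2}^n\frac1j .
\]
Letting $h\to0$ completes the proof.
\end{proof}

\section{Analysis of Grid Hedging}\label{app:hedge}

\begin{proof}[Proof of Corollary~\ref{cor:hedge}]
Consecutive grid policies are at distance $\varepsilon$, so Theorem~\ref{thm:price}(i) allows at most $(K+1)/\varepsilon$ steps. By continuity, every $\pi_\theta$ is within distance $\varepsilon$ of the last grid policy $\pi_{\theta_j}$ with $\theta_j\le\theta$. As $r\in[0,1]$, this gives $f(\theta)\le f(\theta_j)+\varepsilon\le f(\hat\theta)+\varepsilon$.

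For the lower bound, take the quantilizers at levels $t\in[0,K]$. They have TP$_2$ densities and budget $K$, and they are continuous in $\TV$. Run the procedure on $r\equiv\frac12$, and suppose that it makes fewer than $K/(8\varepsilon)-2$ evaluations. Then some open subinterval of $[0,K]$ of length greater than $8\varepsilon$ contains neither an evaluated point nor the output.

Inside it, choose a closed interval with length in $(8\varepsilon,2]$. Let $m$ be the tent function with slopes $\pm\frac12$ on this interval, and zero elsewhere. Its height lies in $(2\varepsilon,\frac12]$. The function $\rho=m-m'$ takes values in $[-1,1]$ and has tail mean $m$, so its curve is $f=(1+m)/2$. On this reward the procedure sees the same values and returns the same point, where $f=\frac12$. But $\max f>\frac12+\varepsilon$.
\end{proof}

\end{document}
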